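# Balancing the Degrees in Non-Uniform Geometric Graphs: Shift Operators Beyond the Monte-Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph shift operator (GSO) on a geometric graph can be read as a quadrature rule for an operator on the latent space. Paolino et al. showed that correcting the GSO by the true sampling density gives mean squared error $\mathcal O(N^{-1})$ on $N$ nodes. We instead choose weights that match the weighted degrees to the neighborhood volumes. On any metric-probability space whose adjacency operator is injective, this gives error $o(N^{-1})$ when the density is known, and consistency when it is not. The volumes need not be supplied if they are constant. We then consider spheres of any dimension $d\ge1$, with unknown Lipschitz density and unknown radii. For almost every radius, the adjacency matrix alone yields error $N^{-1-1/d}$ up to logarithms, uniformly over a Sobolev ball of signals. The same holds with several types of hubs, given the total mass of each type. The exponent is optimal, even for methods that know the density and the latent positions.

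## 1 Introduction

In a geometric graph, the nodes are random points of a latent space and the edges record which points are close. Filters and spectral neural networks on such a graph are built from a graph shift operator (GSO). If their output is to describe the latent space rather than the sample, the GSO should approximate an operator on that space.

Paolino et al. [1] study this question when both the sampling density and the neighborhood radius vary. Their main result [1, Prop. 1] states that a GSO corrected by the sampling density approximates the latent Laplacian, on a fixed signal, with mean squared error $\mathcal O(N^{-1})$. The result needs the exact density at every node. For *geometric graphs with hubs*, where the density is Lipschitz and the neighborhood volumes are piecewise constant, they propose to learn the density, and they support the proposal by heuristics and experiments.

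Much of the related theory lets the radius shrink. The pointwise fluctuations of graph Laplacians are then of Monte-Carlo size in the degree [2, 3], and the density can be handled by normalizations such as doubly stochastic scaling [4, 5]. In the same regime, the density can be recovered from nearest-neighbor and directed graphs [6, 7]. At fixed bandwidth, Pal [8] proves identifiability and consistency for strictly decreasing kernels, assuming that the empirical operator can be evaluated anywhere on the manifold. Another line of work reconstructs latent positions or distances [9, 10]. For uniform samples of the unit square, Dani et al. [9] reach accuracy $\sqrt{\log N/N}$.

Rates faster than Monte-Carlo are well known in numerical integration, through control functionals, kernel quadrature and nearest neighbors [11, 12, 13]. Lam and Zhang [14] also allow a biased sampler. These methods use the coordinates of the sample and an explicit target measure, and a graph provides neither.

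### 1.1 Our Contribution

Every row of the adjacency matrix samples the indicator of a neighborhood, and the integral of this indicator is the volume of the neighborhood. If the volumes are known, or are only known to be equal, the graph therefore supplies $N$ control variates. We use them to define *balanced GSOs*, which never estimate latent positions.

Our main result, Prop. 4, concerns geometric graphs with hubs over $\mathbb S^d$, $d\geq1$. For almost all radii and every positive Lipschitz density,
$$
\mathbb E\sup_{\|u\|_{H^{(d+1)/2}}\le1}\big|(\widehat{\mathbf L}\mathbf u)_i-\mathcal Lu(x_i)\big|^2=\mathcal O\big(N^{-1-1/d}\log^{18}N\big).
$$
Compared with [1, Prop. 1], the density is unknown, the rate is polynomially faster, and the supremum over signals is inside the expectation. Prop. 5 shows that no method has a better exponent. To our knowledge, no rate faster than Monte-Carlo has been published for this problem.

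For general spaces and radius functions, Prop. 1 improves $\mathcal O(N^{-1})$ to $o(N^{-1})$, provided that the volumes are known or constant and that the adjacency operator is injective. Prop. 2 shows that neither condition can simply be dropped.

Several ingredients are borrowed. The weights are calibration weights [15], in the doubly robust form of [14], and the comparison of sampled and continuous features follows Bach [12]. We use nearly as many control variates as nodes, so the bias caused by inverting a sample covariance [16] matters. We remove it by iterating on fresh samples, in the spirit of [17, 18]. The small denominators that arise on spheres also occur in single-radius discrepancy [19, 20]. Our analysis shows that, for almost every radius, the Lipschitz regularity assumed in [1] compensates for them.

## 2 Balanced Graph Shift Operators

In this section, we recall the model, construct the balanced GSO, and bound its error on a general space. All proofs are in Appendix B.

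### 2.1 Non-Uniform Geometric Graphs and Their Laplacians

Let $(\mathcal S,\operatorname{dist},\mu)$ be a separable metric-probability space, and let $\alpha:\mathcal S\to(0,\infty)$ be measurable. Following [1], set
$$
\mathcal N(x)=\{y:\operatorname{dist}(x,y)\le\max(\alpha(x),\alpha(y))\},\qquad a_x=\mathbb 1_{\mathcal N(x)},\qquad V(x)=\mu(\mathcal N(x)).
$$
We write $\mu(f)=\int f\,d\mu$. The points $x_1,\dots,x_N$ are i.i.d. with law $\nu=\rho\mu$, where $\kappa^{-1}\le\rho\le\kappa$, and we put $h=1/\rho$. The adjacency matrix is $A_{ij}=a_{x_i}(x_j)$ for $i\neq j$. A bounded signal $u$ is observed as $\mathbf u=(u(x_j))_j$. The Laplacian of [1, Def. 3] is
$$
\mathcal Lu(x)=m^{(1)}(V(x))\,\mu\big(a_x\,m^{(2)}(V)\,u\big)-m^{(3)}(V(x))\,\mu\big(a_x\,m^{(4)}(V)\big)\,u(x).
$$
Since volumes will be estimated, we take the $m^{(k)}$ Lipschitz on $[0,1]$. If the volumes are at least $v_0>0$, the usual choices $t^{-1}$ and $t^{-1/2}$ are covered by making them constant below $v_0$. The *adjacency operator* $Tf(x)=\mu(a_xf)$ is the case $m^{(1)}=m^{(2)}=1$, $m^{(3)}=m^{(4)}=0$. It is compact and self-adjoint on $L^2(\mu)$.

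The GSO of [1] replaces $\mu$ by $N^{-1}\sum_jh(x_j)\delta_{x_j}$. For $\mathcal L=T$ and $u=1$, its variance given $x_i=x$ is $(N-1)N^{-2}\operatorname{var}_\nu(a_xh)$. This is of exact order $N^{-1}$ whenever $0<V(x)<1$, so a faster rate requires other weights.

### 2.2 Balancing the Degrees

We look for weights with $\sum_jA_{ij}w_j\approx V(x_i)$. For a set $B$ of nodes, $\nu_B$ denotes the empirical measure of $(x_j)_{j\in B}$.

**Definition 1.** Let $\tau>0$. Put $\bar t=0$ if the density is known at the nodes, and $\bar t=\lceil\log_2N\rceil$ otherwise. Fix disjoint sets $I,J,K,K_1,\dots,K_{\bar t}$ of $n=\lfloor N/(\bar t+3)\rfloor$ nodes each, and let
$$
\phi(y)=n^{-1/2}\big(a_{x_i}(y)\big)_{i\in I},\quad b=n^{-1/2}\big(V(x_i)\big)_{i\in I},\quad \Sigma_B=\nu_B(\phi\phi^{\mathsf T}),\quad P=(\Sigma_J+\tau)^{-1}.
$$
If the density is known, set $\omega=h$. Otherwise set $\omega=\phi^{\mathsf T}\theta_{\bar t}$, where $\theta_0=0$ and
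$$
\theta_t=\theta_{t-1}+P\big(b-(\Sigma_{K_t}+\tau)\theta_{t-1}\big).\tag{1}
$$
The *balancing weights* vanish outside $J\cup K$ and are given by
$$
w_j=\frac{\omega(x_j)}n\quad(j\in K),\qquad w_j=\frac{\phi(x_j)^{\mathsf T}P\big(b-\nu_K(\omega\phi)\big)}n\quad(j\in J).
$$
We write $W=\sum_jw_j\delta_{x_j}$.

For $j\notin I$, the vector $\phi(x_j)$ is read off the adjacency matrix. The function $\omega$ estimates the inverse density, and the weights on $J$ correct the remaining error in the degrees.

If $V$ is constant, its value is not needed. Running Def. 1 with a trial value $v$ in place of $V$ gives a measure $W_v=W_0+vW'$, affine in $v$. We let $\widehat V$ be the projection onto $[0,1]$ of the solution of $W_v(1)=1$, with $\widehat V=0$ if $W'(1)=0$. We then use $W_{\widehat V}$.

**Definition 2.** For a node $i$, let $w^{(i)}$ be the balancing weights of the graph with $i$ deleted. Let $v_j$ be the volume $V(x_j)$, or its estimate from that graph. The *balanced GSO* is defined by
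$$
(\widehat{\mathbf L}\mathbf u)_i=\sum_{j\ne i}A_{ij}w^{(i)}_j\Big(m^{(1)}(v_i)\,m^{(2)}(v_j)\,u_j-m^{(3)}(v_i)\,m^{(4)}(v_j)\,u_i\Big).\tag{2}
$$

The matrix $\widehat{\mathbf L}$ does not depend on the signal, and its off-diagonal entries vanish on non-edges. Its error is governed by how well functions can be approximated by superpositions of neighborhoods, as measured by
$$
\mathcal E_\tau(f)=\min_g\Big\{\|f-Tg\|_{L^2(\mu)}^2+\tau\|g\|_{L^2(\mu)}^2\Big\}=\tau\big\langle f,(T^2+\tau)^{-1}f\big\rangle_{L^2(\mu)}.
$$

**Proposition 1.** *Suppose that the volumes are known at the nodes, or that they are constant. Let $u$ be bounded, let $\tau=N^{-1}\log^5N$, and put*
$$
\mathcal R_N=\tau+\sum_{f\in\{1,\,u,\,m^{(2)}(V)u,\,m^{(4)}(V)\}}\int\mathcal E_\tau(a_xf)\,d\nu(x).
$$
*Then, for large $N$ and every $i$,*
$$
\mathbb E\big|(\widehat{\mathbf L}\mathbf u)_i-\mathcal Lu(x_i)\big|^2\le C\,\mathcal R_N\cdot\begin{cases}N^{-1}&\text{if the density is known,}\\ \mathcal E_\tau(h)+N^{-1}\log N&\text{otherwise.}\end{cases}
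$$
*One always has $\mathcal R_N=\mathcal O(1)$. If $T$ is injective, then $\mathcal R_N\to0$, so the error is $o(N^{-1})$ in the first case and tends to zero in the second.*

No regularity of $\alpha$, $\rho$ or $u$ is required. In the first case, the rate is never worse than that of [1].

### 2.3 What Cannot Be Inferred

The next result explains the two hypotheses behind the improvement.

**Proposition 2.** *Let $g$ be non-zero in $L^2(\mu)$, with $|g|\le1$ and $\mu(g)=0$. Consider the reference measures $\mu_t=(1+tg)\mu$, $0\le t\le1/2$, and the problem of estimating $\mu_t(a_{x_i}g)$, that is, the adjacency operator applied to $u=g$.*

1. *If the nodes are drawn from $\mu_t$ and the density $\rho=1$ is revealed, every estimator has mean squared error at least $c/N$ for some $t$.*
2. *If the nodes are drawn from $\mu$ and the density $\rho=(1+tg)^{-1}$ is hidden, every estimator has mean squared error at least $c$ for some $t$.*

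*Here $c>0$ does not depend on $N\geq4$. If $Tg=0$, both statements remain true when the volumes are revealed.*

Thus, without information on the volumes, the rate of [1] cannot be improved on general spaces. If $V$ is constant, every null function of $T$ has mean zero, because $\mu(Tg)=V\mu(g)$. A bounded non-zero null function then rules out both improvements in Prop. 1.

## 3 Geometric Graphs with Hubs

We now turn to a family of models in which injectivity can be verified. On spheres, the rate can also be computed.

### 3.1 Layered Models

**Definition 3.** Let $\mathcal M$ be a compact homogeneous Riemannian manifold with normalized volume $\sigma$. Let $0<\alpha_1<\dots<\alpha_q$ be smaller than its injectivity radius, and let $p_1,\dots,p_q>0$ sum to one. The *layered model* is $\mathcal S=\mathcal M\times\{1,\dots,q\}$, with measure $\mu=\sigma\otimes p$, radius $\alpha(x,c)=\alpha_c$, metric
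$$
\operatorname{dist}\big((x,c),(y,c')\big)=\max\big\{\operatorname{dist}_{\mathcal M}(x,y),\ \alpha_1\mathbb 1_{c\ne c'}\big\},
$$
and a positive Lipschitz density $\rho$. We call $c$ the *type* of $(x,c)$.

Two nodes are adjacent when their distance in $\mathcal M$ is at most the larger of their radii, so the nodes of type $c>1$ are hubs. The volume depends only on the type, and we denote it by $V_c$. Hence this is a geometric graph with hubs in the sense of [1, Def. 5]. For $q=1$, it is a random geometric graph with non-uniform sampling.

**Proposition 3.** *For Lebesgue-almost every $(\alpha_1,\dots,\alpha_q)$, the adjacency operator of the layered model is injective.*

Exceptional radii do exist. On the sphere, a dense set of radii annihilate some spherical harmonic, as observed by Ungar [21], and Prop. 2 applies to them. On the circle, the obstruction persists even if $\mu$ is known to be uniform.

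**Example 1** (Rational Radii). Let $\mathcal M=\mathbb R/2\pi\mathbb Z$, $q=1$ and $\alpha_1=\pi j/k$ with integers $0<j<k$. The diffeomorphism $f(x)=x+\sin(2kx)/(4k)$ commutes with the rotation by $\alpha_1$, so it preserves adjacency. A uniform sample $(x_i)$ with signal $u(x)=\cos(2kx)$ therefore produces the same data as the sample $(f(x_i))$ with signal $u\circ f^{-1}$. Both densities are smooth and positive. The two values of the adjacency operator at node $i$ differ by $\sigma(a_{x_i}u^2)/2=\alpha_1/(4\pi)$.

### 3.2 Optimal Rates on Circles and Spheres

Let $\mathcal M=\mathbb S^d$ with $d\ge1$, and put $s=(d+1)/2$. Let $\Pi_k$ be the projection onto the spherical harmonics of degree $k$. We use the Sobolev norm
$$
\|u\|_{H^s}^2=\sum_{c=1}^q\sum_{k\ge0}(1+k)^{2s}\|\Pi_ku(\cdot,c)\|^2_{L^2(\sigma)}.
$$
We recover the types from the graph, balance each type separately, and insert the resulting weights in (2). Appendix A gives the details.

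**Proposition 4** (Main Result). *For every $d\ge1$, there is a set $\mathcal A_d\subset(0,\pi)$ of full Lebesgue measure with the following property. Consider a layered model over $\mathbb S^d$ with radii in $\mathcal A_d$. The GSO of Appendix A, computed from $\mathbf A$, $d$ and $p_1,\dots,p_q$ only, satisfies for large $N$ and every $i$*
$$
\mathbb E\sup_{\|u\|_{H^s}\le1}\big|(\widehat{\mathbf L}\mathbf u)_i-\mathcal Lu(x_i)\big|^2\le C\,N^{-1-1/d}\log^{18}N.
$$
*If $\rho(x,c)$ does not depend on $c$, the masses $p_c$ can be replaced by the observed frequencies of the types, and the left side is then $\mathcal O(N^{-1})$.*

The density, the radii and the types are all unknown. For $q=1$, the only inputs are the graph and the dimension. For $q>1$, the masses cannot be inferred in general, since multiplying $p_c$ and dividing $\rho(\cdot,c)$ by the same factors leaves $\nu$ unchanged.

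**Proposition 5.** *Consider a layered model over $\mathbb S^d$ in which $m^{(1)}$ and $m^{(2)}$ do not vanish at $V_1,\dots,V_q$. There is $c>0$ such that, for all $N$, all points $x_1,\dots,x_N$, all $i$, and every map $\Psi:\mathbb R^N\to\mathbb R$,*
$$
\sup_{\|u\|_{H^s}\le1}|\Psi(\mathbf u)-\mathcal Lu(x_i)|^2\ge c\,N^{-1-1/d}.
$$

The map $\Psi$ may be non-linear and may depend on the positions, the density and the radii. On this class of signals, all that knowledge gains at most a power of $\log N$ over Prop. 4.

## Conclusions

We showed that the neighborhood volumes can replace the sampling density in the construction of a GSO, and can lead to a smaller error than the density does. On spheres, balancing attains the optimal exponent without estimating any latent position.

The results have limitations. The weights may be negative and depend on the row, and the constant in Prop. 4 is not uniform in the radii. We bound the mean squared error at each node, rather than the maximum over the nodes. Hubs confined to small regions of the latent space are covered only by Prop. 1, which then needs the volumes. We leave open whether the optimal rate holds for such hubs, and on homogeneous manifolds other than spheres.

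## References

[1] R. Paolino, A. Bojchevski, S. Günnemann, G. Kutyniok, R. Levie. Unveiling the sampling density in non-uniform geometric graphs. arXiv:2210.08219.

[2] M. Hein, J.-Y. Audibert, U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. *JMLR* 8, 2007.

[3] J. Calder, N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. arXiv:1910.13476.

[4] N. Marshall, R. Coifman. Manifold learning with bi-stochastic kernels. arXiv:1711.06711.

[5] B. Landa, X. Cheng. Robust inference of manifold density and geometry by doubly stochastic scaling. arXiv:2209.08004.

[6] U. von Luxburg, M. Alamgir. Density estimation from unweighted k-nearest neighbor graphs: a roadmap. *NeurIPS*, 2013.

[7] T. Hashimoto, Y. Sun, T. Jaakkola. Metric recovery from directed unweighted graphs. arXiv:1411.5720.

[8] S. Pal. Identifiability and consistent recovery for the unnormalized graph Laplace operators. arXiv:2610.17032.

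[9] V. Dani, J. Díaz, T. Hayes, C. Moore. Reconstruction of random geometric graphs: breaking the Ω(r) distortion barrier. arXiv:2107.14323.

[10] H. Huang, P. Jiradilok, E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.

[11] C. Oates, M. Girolami, N. Chopin. Control functionals for Monte Carlo integration. *JRSS B* 79, 2017.

[12] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18, 2017.

[13] R. Leluc, F. Portier, J. Segers, A. Zhuman. Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151.

[14] H. Lam, H. Zhang. Doubly robust Stein-kernelized Monte Carlo estimator: simultaneous bias-variance reduction and supercanonical convergence. arXiv:2110.12131.

[15] J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. *JASA* 87, 1992.

[16] M. Dereziński, Z. Liao, E. Dobriban, M. Mahoney. Sparse sketches with small inversion bias. arXiv:2011.10695.

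[17] D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49, 2019.

[18] M. Pilanci, M. Wainwright. Iterative Hessian sketch. *JMLR* 17, 2016.

[19] D. Bilyk, M. Mastrianni, S. Steinerberger. Single radius spherical cap discrepancy via gegenbadly approximable numbers. arXiv:2308.00694.

[20] L. Brandolini, B. Gariboldi, G. Gigante, A. Monguzzi. Single radius spherical cap discrepancy on compact two-point homogeneous spaces. arXiv:2406.03830.

[21] P. Ungar. Freak theorem about functions on a sphere. *J. London Math. Soc.* 29, 1954.

[22] R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821.

[23] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[24] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

[25] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

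## A Implementation Details

The GSO of Prop. 4 is computed in polynomial time as follows.

**Types.** Link two nodes if their rows of $\mathbf A$ differ in at most $N/\log N$ entries. Number the connected components of this auxiliary graph in increasing order of their maximal degree in $\mathbf A$, and take these numbers as the types. If there are not exactly $q$ components, or if one has fewer than $\sqrt N$ nodes, return zero.

**Weights.** Put $\delta=(N^{-1}\log^5N)^{1/d}$ and $\tau=\delta^{d+1}$. To compute row $i$, delete node $i$. Apply Def. 1, with unknown density and unknown constant volume, to the subgraph induced by each type $c$. This gives a measure $W^{c}$ and a volume estimate $\widehat V^{c}$.

**Assembly.** In (2), use the weights of $\sum_cp_cW^{c}$. Assign to each node of type $c$ the volume $\sum_{c'}p_{c'}\widehat V^{\max(c,c')}$.

## B Proofs

Throughout, $N$ is large. Constants, including those hidden in $\lesssim$, may depend on the model and on a fixed signal, but not on $N$. An event is *rare* if its probability is at most $C\exp(-c\log^3N)$. For scalar functions, $\|\cdot\|$ is the norm of $L^2(\nu)$. For vectors, $|\cdot|$ is the Hilbert norm.

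We use two standard facts. First, for a bounded operator $B$ between Hilbert spaces,
$$
\min_g\big\{|f-Bg|^2+\tau|g|^2\big\}=\tau\langle f,(BB^*+\tau)^{-1}f\rangle.\tag{3}
$$
Second, let $Y_1,\dots,Y_n$ be i.i.d. in a separable Hilbert space, with $|Y_1|\le M$ and $\mathbb E\,Y_1\otimes Y_1\preceq\mathrm{Id}$. By [22, Lemma 1 and the remark after it], for an absolute constant $c>0$,
$$
\mathbb P\Big[\Big\|\tfrac1n\textstyle\sum_jY_j\otimes Y_j-\mathbb E\,Y_1\otimes Y_1\Big\|_{\rm op}\ge\tfrac14\Big]\le4n^2e^{-cn/M^2}.\tag{4}
$$

We begin with a bound for vector-valued integrands. Let $F$ be a bounded measurable map from $\mathcal S$ to a separable Hilbert space with orthonormal basis $(\xi_k)$. Write $F_\xi=\langle F,\xi\rangle$ and
$$
\mathcal E^{\rm tr}(F)=\sum_k\mathcal E_\tau(F_{\xi_k}),\qquad\mathcal E^{\rm op}(F)=\sup_{|\xi|=1}\mathcal E_\tau(F_\xi).
$$
These are the trace and the norm of one positive operator, so $\mathcal E^{\rm op}\le\mathcal E^{\rm tr}$. Also let $Qf(x)=\nu(a_xf)$, which defines a self-adjoint operator on $L^2(\nu)$.

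**Lemma 1.** *Let $N^{-2}\le\tau\le1$ and $1\le\ell\lesssim N/\log^5N$. Suppose that there are functions $g_y$, $y\in\mathcal S$, such that, with $\varepsilon_y=a_y-Qg_y$,*
$$
\nu(|g_y|)\le1,\qquad\|g_y\|^2\le\ell,\qquad\|\varepsilon_y\|^2\le\tau\ell.
$$
*Suppose also that $\sup_y\nu_I(\varepsilon_y^2)\le\tau\ell$ outside a rare event. If the density is known, the measure $W$ of Def. 1 satisfies*
$$
\mathbb E|W(F)-\mu(F)|^2\lesssim N^{-1}\mathcal E^{\rm tr}(F)+N^{-3}\|F\|_\infty^2.\tag{5}
$$
*If the density is unknown, it satisfies*
$$
\mathbb E|W(F)-\mu(F)|^2\lesssim\frac{\log N}N\,\mathcal E^{\rm tr}(F)+\big(\mathcal E_\tau(h)+N^{-2}\big)\Big(\mathcal E^{\rm op}(F)+\frac{\|F\|_\infty^2}\ell\Big).\tag{6}
$$

*Proof of Lemma 1.* We may assume $F\ne0$. Since $|\phi|,|b|\le1$ and $\|P\|_{\rm op}\le N^2$, recursion (1) gives $\sum_j|w_j|\le\exp(C\log^2N)$ for every sample. Rare events therefore contribute $\mathcal O(N^{-3}\|F\|^2_\infty)$, which both bounds allow, and we discard them. Since $n/\ell\gtrsim\log^4N$, the event in (4) is rare whenever $M^2\lesssim\ell$.

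*Step 1: the set $I$.* Let $\Sigma=\nu(\phi\phi^{\mathsf T})$, $\Lambda=\Sigma+\tau$, and
$$
\mathcal C(f,\beta)=\|f-\phi^{\mathsf T}\beta\|^2+\tau|\beta|^2.
$$
The minimizer in $\beta$ is $\beta_f=\Lambda^{-1}\nu(\phi f)$, and
$$
\mathcal C(f,\beta)=\mathcal C(f,\beta_f)+|\Lambda^{1/2}(\beta-\beta_f)|^2.\tag{7}
$$
By (3), tested with $g_y$, we have $\|(Q^2+\tau)^{-1/2}a_y\|^2\le2\ell$. Moreover $\int a_y\otimes a_y\,d\nu(y)=Q^2$. Hence (4) gives, outside a rare event,
$$
\frac1n\sum_{i\in I}a_{x_i}\otimes a_{x_i}+\tau\succeq\tfrac34(Q^2+\tau).
$$
We invert this inequality and apply (3) on both sides. Since $Q(hg)=Tg$, we obtain, for all $f$,
$$
\mathcal C(f,\beta_f)\le\tfrac43\min_g\big\{\|f-Qg\|^2+\tau\|g\|^2\big\}\le2\kappa\,\mathcal E_\tau(f).\tag{8}
$$

*Step 2: a pointwise bound.* For bounded $f$ and any $\beta$, the residual $r=f-\phi^{\mathsf T}\beta$ satisfies
$$
r(y)=f(y)-\nu(g_yf)+\nu(g_yr)-\big(\phi(y)-\nu(g_y\phi)\big)^{\mathsf T}\beta.
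$$
As $|\phi(y)-\nu(g_y\phi)|^2=\nu_I(\varepsilon_y^2)\le\tau\ell$, the Cauchy–Schwarz inequality yields
$$
|f(y)-\phi(y)^{\mathsf T}\beta|\le2\|f\|_\infty+\sqrt{2\ell\,\mathcal C(f,\beta)}.\tag{9}
$$
Let $\psi=\Lambda^{-1/2}\phi$, so that $\nu(\psi\psi^{\mathsf T})\preceq\mathrm{Id}$. Taking $f=0$ in (9) gives $|\psi|^2\le2\ell$.

*Step 3: the set $J$.* Condition on the points in $I$. By (4) applied to $\psi$, outside a rare event,
$$
\tfrac34\Lambda\preceq\Sigma_J+\tau\preceq\tfrac54\Lambda.\tag{10}
$$
Let $r_f=f-\phi^{\mathsf T}\beta_f$ and $\hat\beta_f=P\nu_J(\phi f)$. The vector $\hat\beta_f$ minimizes the version of $\mathcal C$ with $\nu_J$ in place of $\nu$. The corresponding version of (7) gives
$$
|(\Sigma_J+\tau)^{1/2}(\beta_f-\hat\beta_f)|^2\le\nu_J(r_f^2)+\tau|\beta_f|^2.
$$
Together with (7) and (10), this implies
$$
\mathcal C(f,\hat\beta_f)\le\tfrac73\,\mathcal C(f,\beta_f)+\tfrac43\,\nu_J(r_f^2).\tag{11}
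$$
Define vector-valued functions $r$ and $\hat r$ by $\langle r,\xi\rangle=r_{F_\xi}$ and $\langle\hat r,\xi\rangle=F_\xi-\phi^{\mathsf T}\hat\beta_{F_\xi}$, and put
$$
\eta^2=2\kappa\,\mathcal E^{\rm op}(F)+4\|F\|_\infty^2/\ell.
$$
By (8) and (9), we have $\nu(r\otimes r)\preceq\eta^2\,\mathrm{Id}$ and $|r|^2\le6\ell\eta^2$. Thus (4) gives $\nu_J(r\otimes r)\preceq\frac54\eta^2\,\mathrm{Id}$ outside a rare event. By (11), $\mathcal C(F_\xi,\hat\beta_{F_\xi})\le4\eta^2$ for every unit vector $\xi$. Using (9) again,
$$
|\nu(f\hat r)|\le2\eta\|f\|\quad\text{for all }f\in L^2(\nu),\qquad\|\hat r\|_\infty^2\le16\,\ell\eta^2.\tag{12}
$$
Let $\Omega$ be the event retained so far, which depends only on the points in $I\cup J$. Put $Z=\nu(|\hat r|^2)$. Summing (11) over $f=F_{\xi_k}$ and using (8), we get
$$
\mathbb E[\mathbb 1_\Omega Z]\lesssim\mathcal E^{\rm tr}(F).\tag{13}
$$

*Step 4: the error identity.* For scalar $f$, Def. 1 gives $W(f)=\nu_K(\omega f)+\hat\beta_f^{\mathsf T}(b-\nu_K(\omega\phi))$. Since $b=\nu(h\phi)$, it follows that
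$$
W(F)-\mu(F)=(\nu_K-\nu)(\omega\hat r)+\nu\big((\omega-h)\hat r\big).\tag{14}
$$
From now on we work on $\Omega$, and $\mathbb E'$ denotes expectation given the points in $I\cup J$. If $\omega=h$, the second term vanishes and the first has second moment at most $\kappa^2Z/n$. With (13), this proves (5).

*Step 5: the iteration.* Let $e=h-\phi^{\mathsf T}\beta_h$, so that $\|e\|^2\le2\kappa\,\mathcal E_\tau(h)$ by (8). Put
$$
\Delta_t=\Lambda^{1/2}(\theta_t-\beta_h),\qquad\omega_t=\phi^{\mathsf T}\theta_t=h-e+\psi^{\mathsf T}\Delta_t.
$$
Let $\tilde P=\Lambda^{1/2}P\Lambda^{1/2}$ and $G=\mathrm{Id}-\tilde P$. By (10), $\|\tilde P\|_{\rm op}\le\frac43$ and $\|G\|_{\rm op}\le\frac13$. Since $b=\Lambda\beta_h$, recursion (1) reads
$$
\Delta_{t+1}=G\Delta_t-\tilde P(\nu_{K_{t+1}}-\nu)(\psi\omega_t).
$$
The last term is centered given the previous steps. Hence $M_t=\mathbb E'\Delta_t\Delta_t^{\mathsf T}$ satisfies
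$$
M_{t+1}\preceq GM_tG+n^{-1}\tilde P\,\nu\big(\psi\psi^{\mathsf T}\,\mathbb E'\omega_t^2\big)\tilde P.\tag{15}
$$
We bound $M_t$ by an isotropic part of Monte-Carlo size plus a part of small trace. Let $\gamma=8\kappa^2/n$ and $R_0=\Delta_0\Delta_0^{\mathsf T}$, and define
$$
\chi_t=e^2+\psi^{\mathsf T}R_t\psi,\qquad R_{t+1}=GR_tG+3n^{-1}\tilde P\,\nu(\psi\psi^{\mathsf T}\chi_t)\tilde P.
$$
We claim that $M_t\preceq\gamma\,\mathrm{Id}+R_t$. This is clear for $t=0$. If it holds for $t$, then, as $\ell/n\le1/96$ for large $N$,
$$
\mathbb E'\omega_t^2\le3\kappa^2+6\ell\gamma+3\chi_t\le4\kappa^2+3\chi_t\tag{16}
$$
pointwise. Inserting (16) in (15) proves the claim for $t+1$, because $\frac\gamma9+\frac{16}9\cdot\frac{4\kappa^2}n=\gamma$.

Next, $\nu(\chi_t)\le\|e\|^2+\operatorname{tr}R_t$, and so
$$
\operatorname{tr}R_{t+1}\le\tfrac19\operatorname{tr}R_t+\tfrac{32\ell}{3n}\,\nu(\chi_t)\le\tfrac29\operatorname{tr}R_t+\tfrac19\|e\|^2.
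$$
By (7), $\operatorname{tr}R_0\le\mathcal C(h,0)\le\kappa^2$. Since $\bar t\ge\log_2N$, we conclude that
$$
X:=\|e\|^2+\operatorname{tr}R_{\bar t}\lesssim\mathcal E_\tau(h)+N^{-2}.\tag{17}
$$

*Step 6: conclusion.* The points in $K$ are independent of $\omega$. By (12) and (16), the first term of (14) has second moment at most
$$
n^{-1}\nu\big(|\hat r|^2\,\mathbb E'\omega^2\big)\le n^{-1}\big(4\kappa^2Z+48\,\ell\eta^2X\big)\lesssim Z/n+\eta^2X.
$$
The second term equals $-\nu(e\hat r)+B\Delta_{\bar t}$, where $Bz=\nu((\psi^{\mathsf T}z)\hat r)$. The map $z\mapsto\psi^{\mathsf T}z$ is a contraction into $L^2(\nu)$. Therefore $\|B\|_{\rm HS}^2\le Z$, and $\|B\|_{\rm op}\le2\eta$ by (12). It follows that
$$
|\nu(e\hat r)|^2+\mathbb E'|B\Delta_{\bar t}|^2\le4\eta^2\|e\|^2+\gamma Z+4\eta^2\operatorname{tr}R_{\bar t}\lesssim Z/n+\eta^2X.
$$
Now (13) and (17) give (6). ∎

**Lemma 2.** *In the setting of Lemma 1, suppose that $V$ is constant, $\tau+1/\ell\to0$ and $\|F\|_\infty\lesssim1$. Then*
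$$
\mathbb E|\widehat V-V|^2+\mathbb E|W_{\widehat V}(F)-\mu(F)|^2\lesssim\mathbb E|W_V(F)-\mu(F)|^2+\mathbb E|W_V(1)-1|^2+N^{-3}.
$$

*Proof of Lemma 2.* The solution of $W_v(1)=1$ is $V+(1-W_V(1))/W'(1)$. Hence, whenever $VW'(1)\ge1/2$,
$$
|\widehat V-V|\le2\,|W_V(1)-1|.\tag{18}
$$

If the density is unknown, then $W_0=0$ and $W_V(1)=VW'(1)$. In this case (18) also holds when $VW'(1)<1/2$, since its right side exceeds one. The claim follows from
$$
W_{\widehat V}(F)-\mu(F)=\frac{\widehat V}V\big(W_V(F)-\mu(F)\big)+\frac{\widehat V-V}V\,\mu(F).
$$

If the density is known, then $VW'(F)=\mu(F)-\nu(h\hat r)$. By (12), $|W'(F)|\lesssim1$ outside a rare event. For the integrand $1$ we have $\eta\to0$, because $T1=V$ gives $\mathcal E_\tau(1)\le\tau/V^2$. Thus $VW'(1)\ge1/2$ outside a rare event. The claim follows from (18) and $W_{\widehat V}=W_V+(\widehat V-V)W'$, with rare events treated as in Lemma 1. ∎

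*Proof of Prop. 1.* The hypotheses of Lemma 1 hold for the graph with node $i$ deleted, with $g_y=0$ and $\ell=1/\tau$. Let $F(y)\in L^2(\nu;\mathbb R^4)$ be the function
$$
x\mapsto a_x(y)\,\big(1,\ u(y),\ m^{(2)}(V(y))u(y),\ m^{(4)}(V(y))\big).
$$
The point $x_i$ has law $\nu$ and is independent of $W$. Hence $\mathbb E|W(F)-\mu(F)|^2$ is the sum of $\mathbb E|(W-\mu)(a_{x_i}f)|^2$ over the four functions $f$ in the statement. By Parseval's identity, $\mathcal E^{\rm tr}(F)+\tau=\mathcal R_N$. For known volumes, the two bounds now follow from (5) and (6).

For a constant unknown volume, the error in (2) is at most a constant times
$$
|(W_{\widehat V}-\mu)(a_{x_i}u)|+|(W_{\widehat V}-\mu)(a_{x_i})|+|\widehat V-V|.
$$
We apply Lemma 2, and then Lemma 1 to $F$ and to $1$, using $\mathcal E_\tau(1)\lesssim\tau\le\mathcal R_N$.

Finally, $\mathcal E_\tau(f)\le\mu(f^2)$, so $\mathcal R_N$ is bounded. If $T$ is injective, the spectral theorem gives $\mathcal E_\tau(f)\to0$ for each $f$. Dominated convergence then gives $\mathcal R_N\to0$. ∎

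*Proof of Prop. 2.* The targets for the parameters $t$ and $0$ differ by $tD(x_i)$, where $D(x)=\mu(a_xg^2)$. Since $V>0$ on the support of $\mu$, we have $\mu(D)=\mu(Vg^2)>0$. In each part, the data are the same function of the latent points for every $t$. If $Tg=0$, this is also true of the volumes. For any estimate, the two squared errors sum to at least $t^2D(x_i)^2/2$.

In the second part, the law of the points does not depend on $t$, and we take $t=1/2$.

In the first part, take $t=N^{-1/2}$. The two laws of $(x_j)_{j\ne i}$ have a $\chi^2$-divergence satisfying $1+\chi^2\le(1+t^2)^N\le3$. The minimum of two probability measures has mass at least $1/(2(1+\chi^2))$ [23, Sec. 2.4]. As $\mu_t\ge\mu/2$, the two mean squared errors sum to at least $\mu(D^2)/(24N)$. ∎

*Proof of Prop. 3.* Let $T_rf(x)=\int_{\mathrm B(x,r)}f\,d\sigma$, where $\mathrm B(x,r)$ is the geodesic ball. By the Peter–Weyl theorem, $L^2(\sigma)$ is the orthogonal sum of countably many finite-dimensional isotypic components $E$ of the isometry group. They consist of real-analytic functions. Each is preserved by $T_r$, which commutes with isometries.

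The metric is real-analytic, so polar coordinates show that $r\mapsto T_r|_E$ is analytic below the injectivity radius. As $r\to0$, we have $T_r|_E\to0$ and $T_r|_E/\sigma(\mathrm B(x,r))\to\mathrm{Id}$. Hence $\det T_r|_E$ has at most countably many zeros. If $r'$ is not one of them, then $r\mapsto\det(T_{r'}-T_r)|_E$ also has at most countably many zeros. By Fubini's theorem, $T_{\alpha_q}$ and all the differences $T_{\alpha_{c+1}}-T_{\alpha_c}$ are injective for almost all radii.

Given $f\in L^2(\mu)$, put $f_c=\sum_{c'\le c}p_{c'}f(\cdot,c')$. Then
$$
Tf(\cdot,q)=T_{\alpha_q}f_q,\qquad Tf(\cdot,c+1)-Tf(\cdot,c)=(T_{\alpha_{c+1}}-T_{\alpha_c})f_c.
$$
Thus $Tf=0$ forces $f_c=0$ for every $c$, and so $f=0$. ∎

On $\mathbb S^d$, the operator $T_r$ multiplies the harmonics of degree $k$ by a number $\lambda_k(r)$. The next lemma controls how close these numbers come to zero, and it defines the set $\mathcal A_d$.

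**Lemma 3.** *For every $r\in(0,\pi)$, we have $|\lambda_k(r)|\lesssim(1+k)^{-s}$. Moreover, there is a set $\mathcal A_d$ of full measure such that the following holds for $r\in\mathcal A_d$. For $0<\delta\le1/2$, put $\tau=\delta^{2s}$, $D=\tau^{-1/(2s+2)}$ and $\zeta_k=\tau/(\lambda_k(r)^2+\tau)$. Then*
$$
\sum_{k\ge0}\frac{\zeta_k}{(1+k)^2}\lesssim\delta\log^3\frac1\delta,\qquad\sup_{k\ge0}\frac{\zeta_k}{(1+k)^{2t}}\lesssim D^{-2t}\log^4\frac1\delta\quad\text{for }t\in\{1,s\}.
$$

*Proof of Lemma 3.* It suffices to consider $r$ in a compact interval $U\subset(0,\pi)$. There $\lambda_0$ is bounded below. Let $a=d/2-1$ and $k\ge1$. The Funk–Hecke and Rodrigues formulas give, in terms of Jacobi polynomials and a constant $c_d>0$,
$$
\lambda_k'(r)=c_d\,\frac{P_k^{(a,a)}(\cos r)}{P_k^{(a,a)}(1)}\sin^{d-1}r,\qquad\lambda_k(r)=c_d\,\frac{P_{k-1}^{(a+1,a+1)}(\cos r)}{2k\,P_k^{(a,a)}(1)}\sin^dr.
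$$
Here $P_k^{(a,a)}(1)=k^a(1+\mathcal O(1/k))/\Gamma(a+1)$. Darboux's formula [24, Thm. 8.21.8] states that, uniformly on $U$,
$$
k^{1/2}P_k^{(a,a)}(\cos r)=B_a(r)\cos\vartheta_k+\mathcal O(1/k),\qquad\vartheta_k=(k+a+\tfrac12)r-(2a+1)\tfrac\pi4,
$$
with $B_a$ positive and continuous. Replacing $(k,a)$ by $(k-1,a+1)$ lowers the phase by $\pi/2$. Hence, for positive continuous functions $B$ and $\tilde B$,
$$
k^s\lambda_k=B\sin\vartheta_k+\mathcal O(1/k),\qquad k^{s-1}\lambda_k'=\tilde B\cos\vartheta_k+\mathcal O(1/k).
$$
This proves the first assertion. It also gives
$$
\operatorname{Leb}\{r\in U:k^s|\lambda_k(r)|\le z\}\lesssim z\qquad(k\ge1,\ z>0).\tag{19}
$$
Indeed, for large $k$ and small $z$, the set lies in $\{|\sin\vartheta_k|\le1/2\}$. This is a union of $\mathcal O(k)$ intervals, on each of which $k^s\lambda_k$ is monotone with slope at least $ck$ in absolute value. For the finitely many remaining $k$, (19) holds because the zeros of Jacobi polynomials are simple.

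By (19) and the Borel–Cantelli lemma, for almost every $r$,
$$
|\lambda_k(r)|\gtrsim(1+k)^{-s-1}\log^{-2}(2+k)\quad\text{for all }k.
$$
For $1+k\le D$, this yields
$$
(1+k)^{-2t}\zeta_k\lesssim\tau D^{2s+2-2t}\log^4(1/\delta)=D^{-2t}\log^4(1/\delta).
$$
For $1+k>D$, we use $\zeta_k\le1$. This proves the bound on the supremum.

For the sum, (19) gives, for $k\geq1$,
$$
\int_U\zeta_k\,dr\le\int_0^1\operatorname{Leb}\{r\in U:\lambda_k^2\le\tau/z\}\,dz\lesssim(\delta k)^s.
$$
As $\zeta_k\le1$ and $s\ge1$, the integral is $\lesssim\min(1,\delta k)$. Hence the sum in the statement has integral $\lesssim\delta\log(1/\delta)$ over $U$. For $\delta=2^{-j}$, it exceeds $\delta j^3$ on a set of measure $\mathcal O(j^{-2})$. The Borel–Cantelli lemma proves the bound along this sequence, for almost every $r$. Monotonicity in $\delta$ extends it to all $\delta$. ∎

Let $Z_k(y,z)$ be the kernel of $\Pi_k$, so that $Z_k(y,y)=\operatorname{rank}\Pi_k\lesssim(1+k)^{d-1}$. The space $H^s(\mathbb S^d)$ has the continuous reproducing kernel $\mathcal K=\sum_k(1+k)^{-2s}Z_k$. For $r\in(0,\pi)$, define the bounded map
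$$
F^r(y)=\mathbb 1_{\mathrm B(y,r)}\otimes\mathcal K(y,\cdot)\in L^2\big(\sigma;H^s(\mathbb S^d)\big).
$$
For every finite signed measure $\varpi$, the reproducing property gives
$$
|\varpi(F^r)|^2=\int\sup_{\|u\|_{H^s}\le1}\big|\varpi(\mathbb 1_{\mathrm B(x,r)}u)\big|^2\,d\sigma(x).\tag{20}
$$

**Lemma 4.** *The operator on $L^2(\sigma)$ with kernel $\langle F^r(y),F^r(z)\rangle$ multiplies the harmonics of degree $k$ by a number $0\le\gamma_k\lesssim(1+k)^{-2s}$.*

*Proof of Lemma 4.* The kernel is the product of $\mathcal K$ and $\sum_j\lambda_j(r)^2Z_j$, and both series converge absolutely and uniformly. It is invariant under the orthogonal group, so it acts by a scalar in each degree. Let $Y$ be a real harmonic of degree $k$ with $\sigma(Y^2)=1$. Then
$$
\gamma_k=\sum_{i,j}(1+i)^{-2s}\lambda_j(r)^2c_{ij},\qquad c_{ij}=\iint Y(y)Y(z)Z_i(y,z)Z_j(y,z)\,d\sigma(y)\,d\sigma(z).
$$
Viewing $Y$ as a multiplication operator, we have $c_{ij}=\|\Pi_iY\Pi_j\|_{\rm HS}^2$. Thus $c_{ij}=c_{ji}\ge0$ and $\sum_ic_{ij}=\operatorname{rank}\Pi_j$. Also $c_{ij}=0$ if $i+j<k$, because $Z_iZ_j$ is a polynomial of degree at most $i+j$ in $y$. Every non-zero term therefore has $\max(i,j)\ge k/2$. By Lemma 3,
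$$
\gamma_k\lesssim(1+k)^{-2s}\sum_j(1+j)^{-2s}\operatorname{rank}\Pi_j\lesssim(1+k)^{-2s}.\qquad∎
$$

*Proof of Prop. 4.* Let $\delta$ and $\tau=\delta^{d+1}=\delta^{2s}$ be as in Appendix A.

*Step 1: one type.* Consider $\mathbb S^d$ with measure $\sigma$, constant radius $\alpha\in\mathcal A_d$, a positive Lipschitz density, and a number of nodes comparable to $N$. We check the hypotheses of Lemma 1 for
$$
g_y=\mathbb 1_{\mathrm B(y,\delta)}/\nu(\mathrm B(y,\delta)),\qquad\ell=C_1\delta^{-d},
$$
with $C_1$ a large constant. We have $\nu(g_y)=1$ and $\|g_y\|^2\lesssim\delta^{-d}$. The function $\varepsilon_y$ is bounded by one and vanishes outside the shell $\{z:|\operatorname{dist}(z,y)-\alpha|\le\delta\}$, which has measure $\mathcal O(\delta)$.

Each such shell lies in one of $\mathcal O(\delta^{-d})$ shells of twice the width, centered on a $\delta$-net. Since $n\delta\gtrsim\log^4N$, Chernoff's bound shows that all of these have $\nu_I$-measure $\mathcal O(\delta)$ outside a rare event. As $\tau\ell=C_1\delta$, the hypotheses hold.

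Fix $r\in(0,\pi)$, and let $\zeta_k$ and $D$ be as in Lemma 3 for the radius $\alpha$. Let $\Phi$ be the map $\xi\mapsto F^r_\xi\in L^2(\sigma)$. The quantities $\mathcal E^{\rm tr}(F^r)$ and $\mathcal E^{\rm op}(F^r)$ are the trace and the norm of $\Phi^*(\sum_k\zeta_k\Pi_k)\Phi$, and $\Phi\Phi^*$ is the operator of Lemma 4. Hence, by Lemmas 3 and 4,
$$
\mathcal E^{\rm tr}(F^r)=\sum_k\gamma_k\zeta_k\operatorname{rank}\Pi_k\lesssim\delta\log^3N,\qquad\mathcal E^{\rm op}(F^r)=\sup_k\gamma_k\zeta_k\lesssim D^{-2s}\log^4N.
$$
The same bounds hold for the integrand $1$, since $\mathcal E_\tau(1)\lesssim\tau$. The function $h$ is Lipschitz, and so it belongs to $H^1$. Therefore
$$
\mathcal E_\tau(h)=\sum_k\zeta_k\|\Pi_kh\|^2_{L^2(\sigma)}\lesssim D^{-2}\log^4N.
$$
Since $N^{-2}\le\tau\le D^{-2}$, the right side of (6) is at most a constant times
$$
\frac{\delta\log^4N}N+\big(D^{-2s-2}+D^{-2}\delta^d\big)\log^8N.
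$$
The first term is at most $\delta^{d+1}=\tau$. By definition, $D^{-2s-2}=\tau$. Finally, $D^{-2}=\delta^{2s/(s+1)}\le\delta$, because $s\ge1$. Lemma 2 now gives
$$
\mathbb E|\widehat V-\lambda_0(\alpha)|^2+\mathbb E|(W_{\widehat V}-\sigma)(F^r)|^2\lesssim\tau\log^8N\le N^{-1-1/d}\log^{18}N.\tag{21}
$$

*Step 2: recovering the types.* The volumes $V_c=\sum_{c'}p_{c'}\lambda_0(\alpha_{\max(c,c')})$ are strictly increasing in $c$. By Hoeffding's inequality and a union bound, the following hold outside a rare event.

- The Hamming distance between rows $i$ and $j$, divided by $N$, is within $N^{-1/4}$ of $\nu(\mathcal N(x_i)\triangle\mathcal N(x_j))$, for all $i,j$.
- The degree of node $i$, divided by $N$, is within $N^{-1/4}$ of $\nu(\mathcal N(x_i))$, for all $i$.
- Each type has $\gtrsim N$ nodes, and every point of $\mathbb S^d$ is within $\log^{-2}N$ of a node of that type.

For nodes of types $c\ne c'$, the symmetric difference of the neighborhoods has $\nu$-measure at least $|V_c-V_{c'}|/\kappa$, so they are not linked. For nodes of one type at distance at most $2\log^{-2}N$, it has measure $\mathcal O(\log^{-2}N)$, so they are linked. Since the sphere is connected, the components are exactly the types.

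Moreover, $\mathcal N(x,c)\subset\mathcal N(x,c+1)$, and their $\nu$-measures differ by at least $(V_{c+1}-V_c)/\kappa$. The maximal degree in type $c$ is $N(\max_x\nu(\mathcal N(x,c))+o(1))$. Hence the components are numbered correctly.

The weights are always bounded by $\exp(C\log^2N)$, and $\|u\|_\infty\lesssim\|u\|_{H^s}$. Rare events therefore contribute $\mathcal O(N^{-3})$. It remains to analyze the procedure run with the true types, when each type has $\gtrsim N$ nodes.

*Step 3: assembly.* Condition on all the types, and write $x_i=(x,c)$. The other nodes of type $c'$ are i.i.d. on $\mathbb S^d$, with density proportional to $\rho(\cdot,c')$. They induce a graph of constant radius $\alpha_{c'}$, so (21) applies to $W^{c'}$ and $\widehat V^{c'}$. The point $x$ is independent of these and has a bounded density with respect to $\sigma$.

Within type $c'$, the neighborhood of $x_i$ is $\mathrm B(x,r_{c'})$, where $r_{c'}=\alpha_{\max(c,c')}$. The $m^{(k)}$ are bounded and Lipschitz, and the constant function lies in $H^s$. Hence, uniformly over $\|u\|_{H^s}\le1$,
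$$
\big|(\widehat{\mathbf L}\mathbf u)_i-\mathcal Lu(x_i)\big|\lesssim\sum_{c'}\Big(|\widehat V^{c'}-\lambda_0(\alpha_{c'})|+\sup_{\|f\|_{H^s}\le1}\big|(W^{c'}-\sigma)(\mathbb 1_{\mathrm B(x,r_{c'})}f)\big|\Big).
$$
We square, integrate over $x$, and use (20) and (21). This proves the main bound.

If $\rho$ does not depend on the type, a node has type $c$ with probability $p_c$. Replacing $p_c$ by the observed frequency $\hat p_c\in[0,1]$ adds $\mathcal O(\sum_c|\hat p_c-p_c|)$ to the last display. This term has second moment $\mathcal O(N^{-1})$. ∎

*Proof of Prop. 5.* We use the classical bump-function argument; see [25]. Write $x_i=(x,c)$. The cap $\mathrm B(x,\alpha_1)$ contains $2N$ disjoint caps of a radius $\epsilon\asymp N^{-1/d}$, and at least $N$ of them contain no node. Fix a smooth function $\varphi:[0,\infty)\to[0,1]$ that equals one near zero and is supported in $[0,1)$. Let $f$ be the sum of $\varphi(\operatorname{dist}(\cdot,z)/\epsilon)$ over the centers $z$ of $N$ empty caps.

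We have $\sigma(f)\gtrsim1$ and $0\le f\le1$. The supports are disjoint, so $\|f\|_{H^{2k}}\lesssim\epsilon^{-2k}$ for each fixed integer $k\ge0$. Interpolation gives $\|f\|_{H^s}\lesssim\epsilon^{-s}$.

Let $u$ equal $f/\|f\|_{H^s}$ on type $1$ and zero on the other types. Then $u$ vanishes at every node, while
$$
|\mathcal Lu(x_i)|=p_1\,\big|m^{(1)}(V_c)\,m^{(2)}(V_1)\big|\,\frac{\sigma(f)}{\|f\|_{H^s}}\gtrsim\epsilon^s.
$$
The signals $u$ and $-u$ give the same value of $\Psi$. On one of them, the squared error is therefore $\gtrsim\epsilon^{2s}\asymp N^{-1-1/d}$. ∎
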